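\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Batch Service Can Destabilize Slotted Aloha with Unequal Arrival Rates and High Transmission Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slotted Aloha with batch service lets the winner of a contention send up to $M$ packets. For statistically identical nodes, Huang, Ye, and Lee found that a larger $M$ improves both throughput and delay, and that $M=\infty$ is stable for every population size. We show that these improvements can be reversed when the Bernoulli arrival rates are unequal and the common transmission probability $r$ is close to $1$. First, a three-node network can be stable at nearly full load under classical slotted Aloha ($M=1$), yet have throughput at most about $3/5$ for a wide range of $M$. Second, an $n$-node network can be stable at $M=1$ and unstable for every $M$ between a constant depending only on $r$ and $(1-r)^{1-n}$. Third, the mean waiting time can be bounded by an absolute constant at $M=1$ and be at least of order $\min\{M,(1-r)^{-n}\}$ for every $M\le\infty$. For fixed $r$ near $1$, the largest unstable batch size and the delay at $M=\infty$ are the worst possible among networks that are stable at $M=1$, up to constant factors. With countably many nodes, the last two constructions are stable at $M=1$ and unstable at $M=\infty$.
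\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontention} is the main cost of random access. Under classical slotted Aloha, every packet must win a slot of its own, and the idle slots and collisions before each win are lost. Batch service spreads this cost over several packets: a node that wins keeps the channel and sends up to $M$ packets from its buffer.

Huang, Ye, and Lee \cite{HYL} analyzed this protocol for $n$ statistically identical nodes with transmission probability $r$. In their model, throughput rises with $M$, delay falls, and the bounded delay region grows. At $M=\infty$, the mean delay is finite for every $n$, every $r\in(0,1)$, and every load below $1$.

These conclusions might seem not to depend on symmetry, since a reserved slot always carries a packet and a free slot often does not. However, a reservation also postpones the attempts of all other nodes. Packets that would have arrived and left one at a time are stored, and they then contend together. Can this outweigh the saving? If so, how large must $M$ be before it is safe, and how much delay can $M=\infty$ add? We answer these questions for $r$ close to $1$.

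\subsection{Previous Works}
The closest work is \cite{HYL}, which treats each node as a separate queue with vacations and approximates the number of attempts by a Poisson variable. Gao and Dai \cite{GaoDai} compared packet-based and connection-based random access and showed that sending several packets per successful request can raise throughput substantially. We use the protocol of \cite{HYL} and its division of time into busy periods and vacations, but we analyze the interacting queues without approximation.

For $M=1$, stability with unequal rates has been studied through drift conditions and dominant systems \cite{TM,RE,LE}, and through mean-field limits \cite{BMP}. Dominance arguments compare two systems slot by slot. They do not directly order different batch sizes, because $M$ also changes how many packets arrive between two contentions.

For polling systems with exogenous switchover times, serving more per visit reduces the workload and enlarges the stability region \cite{LSB,FJ}. In slotted Aloha, the time between batches instead depends exponentially on the number of backlogged nodes. Nonmonotone stability conditions are known for multiclass networks \cite{Dumas}. Ghaderi, Borst, and Whiting \cite{GBW} showed that aggressive queue-based carrier sensing can be unstable on certain interference graphs that are not complete. Our examples use a single collision channel.

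When every packet belongs to a new user, all backoff protocols, including classical Aloha, are unstable \cite{GL}. Our infinite networks consist of fixed buffered nodes with summable rates, and classical Aloha is stable on them.

\subsection{Our Contributions}
Our networks have one heavy node and some very light nodes. A long batch of the heavy node lets light nodes become backlogged together. Their collisions lengthen its vacation, so its next batch is long again. Under classical Aloha the same light packets rarely meet. We prove this with potential functions that discount the few packets held by the lightest backlogged nodes.

Write $\delta=1-r$. For all sufficiently small $\delta$ and suitable unequal arrival rates, we obtain the following results:
\begin{enumerate}[{(1)}]
\item Three nodes can be stable at $M=1$ with load arbitrarily close to $1$, while batch service reduces the throughput to at most about $3/5$ (Theorem~\ref{thm:three}).
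\item An $n$-node network can be stable at $M=1$ and unstable for all $\delta^{-26}\le M\le\delta^{1-n}$ (Theorem~\ref{thm:range}). Conversely, every finite network that is stable at $M=1$ is stable for all $M\ge2\delta^{-n}$ (Theorem~\ref{thm:upper}).
\item The mean waiting time can be bounded by an absolute constant at $M=1$ and be at least $\delta^{10}\min\{M,\delta^{-n}\}/1600$ for every $M$ (Theorem~\ref{thm:delay}). For fixed $r$, the worst ratio of the delays at $M=\infty$ and $M=1$ is therefore $\Theta(\delta^{-n})$.
\end{enumerate}
The constructions in (2) and (3) extend to $n=\infty$, where $M=\infty$ is unstable. These results do not contradict \cite{HYL}. They show that its assumption of identical nodes cannot simply be dropped. We have not optimized constants, and the proofs for the constructions in (2) and (3) need $r$ extremely close to $1$.

Section~II gives the model and the general upper bounds. Section~III bounds the vacation that follows a long batch. Section~IV treats throughput and stability, Section~V treats delay, and Section~VI concludes.

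\section{Overview and Preliminary Bounds}
Each slot is free or reserved. In a free slot, every backlogged node transmits independently with probability $r=1-\delta$. A node \emph{wins} if it is the only transmitter. A winner that holds $Z$ packets sends a batch of $B=\min\{Z,M\}$ packets, using that slot and the next $B-1$ slots, which are reserved. Packets that arrive later do not join the batch. A free slot without a winner is \emph{wasted}. We assume the following:
\begin{itemize}
\item[A1.] There are no channel errors, a packet takes one slot, and buffers are unlimited and served in order of arrival.
\item[A2.] The nodes are numbered $0\le i<n$, where $n\le\infty$. They share the same $r\in(0,1)$ and $M\le\infty$.
\item[A3.] Node $i$ receives a packet at the start of each slot with probability $\lambda_i>0$, independently across nodes and slots. The packet may be sent in that slot.
\item[A4.] The load $\hat\lambda=\sum_i\lambda_i$ is less than $1$.
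\end{itemize}
For finite $n$ and equal rates, this is the model of \cite{HYL}. If $j$ nodes are backlogged in a free slot, each wins with probability $r\delta^{j-1}$.

The queue lengths and the status of the current batch, observed at the ends of slots, form a countable Markov chain. It is irreducible on the states reachable from the empty state. We call the network \emph{stable} if this chain is positive recurrent. By Little's law, the mean waiting time $\overline W_M$ is the stationary mean backlog divided by $\hat\lambda$. For an unstable network we set $\overline W_M=\infty$. A packet leaves in its arrival slot with probability at most $r$, so
\begin{equation}
\overline W_M\ge\delta. \label{eq:trivial}
\end{equation}
All constants in $O(\cdot)$ are absolute.

\subsection{Drift Criteria}
The \emph{drift} of a function is its expected change in one step. We use two standard facts about an irreducible countable chain and a function $\Psi\ge0$ with finite drift \cite[Chs.~11 and 14]{MT}:
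\begin{itemize}
\item[F1.] If the drift is at most a negative constant outside a finite set, the chain is positive recurrent.
\item[F2.] If the chain is positive recurrent and the drift is everywhere at most $b-f$, where $b$ is a constant and $f\ge0$, then the stationary mean of $f$ is at most $b$.
\end{itemize}

We call node $0$ \emph{heavy} and the others \emph{light}, and write $Q_i$ for the queue length of node $i$. For $M=1$, let $x$ be the collection of light packets at the end of a slot, and let $A$ be the light arrivals in the next slot. Our potentials $\Phi(x)$ never increase when a packet is removed. Their drift is therefore at most
\begin{equation}
E[\Phi(x+A)-\Phi(x)]-\Pr\{A=\emptyset\}\,R(x), \label{eq:drift}
\end{equation}
where $R(x)$ is the expected decrease due to service, given $A=\emptyset$. If $x$ is empty and $Q_0\ge1$, the drift of $Q_0$ is at most $\lambda_0-r\Pr\{A=\emptyset\}$. In all our examples, $\Pr\{A\ne\emptyset\}=O(\delta)$.

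\subsection{Bounds for Arbitrary Arrival Rates}
We first limit the harm that batch service can do. The delay bound uses the work decomposition idea of \cite{BG}.

\begin{theorem}\label{thm:upper}
Let $r\ge1/2$ and $n<\infty$, and suppose that the network is stable at $M=1$. Then it is stable for every $M\ge2\delta^{-n}$, including $M=\infty$, and $\overline W_\infty\le3\delta^{-n}$.
\end{theorem}
\begin{IEEEproof}
Since $jr\delta^{j-1}\le r$ for all $j\ge1$, stability at $M=1$ implies $1-\hat\lambda\ge\delta$.

For finite $M$, observe the network at free slots. A step sends $B\le M$ packets, where $B=0$ if the slot is wasted, and lasts $\max\{1,B\}$ slots. If some queue holds at least $M$ packets, the drift of the total backlog is at most
\[
\hat\lambda-(1-\hat\lambda)E[B]\le\hat\lambda-Mr\delta^n\le\hat\lambda-1.
\]
The steps have bounded length, so F1 gives stability.

For $M=\infty$, start from the empty state. Let $Q(s)$ be the total backlog after slot $s$, let $a_s$ be the number of arrivals in that slot, and let $I_s$ indicate that it is wasted. Then $Q(s)-I_s=Q(s-1)+a_s-1$. Square this identity and sum over $s\le S$. Using $E[(a_s-1)^2]\le1$ and $\sum_{s\le S}E[I_s]\ge(1-\hat\lambda)S$, we obtain
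\[
2(1-\hat\lambda)\sum_{s<S}E[Q(s)]\le2\sum_{s\le S}E[Q(s)I_s]+\hat\lambda S.
\]
A packet waits through at most $1/(r\delta^{n-1})$ wasted slots on average, so the sum on the right is at most $2\hat\lambda S\delta^{1-n}$. The time average of $E[Q(s)]$ is thus at most $3\hat\lambda\delta^{-n}$. Only finitely many states have a given backlog. Hence the chain is positive recurrent, and its stationary mean backlog obeys the same bound.
\end{IEEEproof}

\section{Vacation Period of the Heavy Node}
Suppose that nodes $0,\dots,N$ are all backlogged. Each wins with probability at most $\delta^N$, which suggests that node $0$ waits about $\delta^{-N}$ slots. The difficulty is that many light nodes win in the meantime, and each emptied buffer speeds up the contention by a factor $1/\delta$. The next lemma shows that these buffers refill quickly enough, uniformly in $N$ and $M$. Put
\[
h_N=\lfloor\delta^{-N}/40\rfloor,
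\]
so that $h_N\ge\delta^{-N}/50$ for $N\ge1$ and small $\delta$.

\begin{lemma}\label{lem:jam}
Let $\delta$ be below a suitable absolute constant, let $1\le N<n$, and suppose that $\lambda_i\ge\delta^{i+9}$ for $1\le i\le N$. Start from any free slot in which nodes $0,\dots,N$ are backlogged. With probability at least $1/2$, node $0$ wins none of the first $h_N$ free slots.
\end{lemma}
\begin{IEEEproof}
Call $N-i$ the \emph{distance} of node $i\in\{1,\dots,N\}$. In the $t$-th free slot, after its arrivals, let $d_t$ be the largest distance of an empty node, with $d_t=0$ if there is none. A win in that slot is \emph{fatal} if the winner is node $0$ or has distance less than $d_t+12$. Wins of nodes beyond $N$ are never fatal. Let $\tau$ be the smaller of $h_N$ and the index of the first fatal win.

For $t\le\tau$, node $0$ is backlogged. By induction, the distances of the empty nodes are at least $12$ and differ pairwise by at least $12$. Hence at most $d_t/12$ of the nodes $1,\dots,N$ are empty, and the winning probability $q_t$ of each backlogged node satisfies
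\[
q_t\le\delta^{N-d_t/12}.
\]
Define
\[
T_d=E\Big[\sum_{t\le\tau}q_t\mathbf 1\{d_t=d\}\Big],\qquad T=\sum_dT_d\le h_N.
\]
Then $T_0\le h_N\delta^N\le1/40$, and $T_d=0$ for $1\le d\le11$.

Let $d\ge12$. The expected number of wins of node $N-d$ up to $\tau$ is at most $T$. Each win starts at most one empty period, whose conditional mean length is at most $1/\lambda_{N-d}$. Every slot with $d_t=d$ lies in such a period. Therefore
\[
T_d\le\frac{\delta^{N-d/12}}{\lambda_{N-d}}\,T\le\delta^{11d/12-9}\,T\le\delta^{d/6}\,T.
\]
Summing gives $T\le T_0+O(\delta^2)T$, so $T=O(1)$. When $d_t=d$, at most $d+13$ nodes can win fatally. The probability of a fatal win within $h_N$ free slots is thus at most
\[
\sum_d(d+13)T_d\le\frac{13}{40}+O(\delta^2)\le\frac12.
\]
\end{IEEEproof}

Now suppose that node $0$ wins in slot $s$ with $Z$ packets and sends $B=\min\{Z,M\}$ of them. Let its next win occur in slot $s+B+V$, with $Z'$ packets in its buffer. As in \cite{HYL}, $V$ is its vacation period. Define
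\begin{equation}
F_N(B)=\lambda_0\prod_{i=1}^N\big(1-e^{-\lambda_iB}\big). \label{eq:F}
\end{equation}

\begin{lemma}\label{lem:vac}
Let $\delta$, $N$, and the rates be as in Lemma~\ref{lem:jam}, and let $\lambda_0\ge7/8$. Given any history up to the win in slot $s$,
\begin{align}
\Pr\{V\ge h_N\}&\ge F_N(B)/2, \label{eq:vac}\\
\Pr\{Z'\ge h_N/2\}&\ge F_N(B)/4. \label{eq:kick}
\end{align}
\end{lemma}
\begin{IEEEproof}
With probability at least $F_N(B)$, each of the nodes $0,\dots,N$ receives a packet in slots $s+1,\dots,s+B$. They are then all backlogged in the free slot $s+B$, and Lemma~\ref{lem:jam} gives \eqref{eq:vac}. By Markov's inequality, node $0$ receives fewer than $h_N/2$ packets in the $h_N$ slots after $s+B$ with conditional probability at most $1/4$. If $V\ge h_N$, all the packets received in these slots count toward $Z'$. This gives \eqref{eq:kick}.
\end{IEEEproof}

\section{Throughput and Stability}
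\subsection{A Network with Three Nodes}
Two light nodes are enough to cause a large loss. We choose the rates so that node $1$ is nearly always empty at $M=1$, but nearly always backlogged after a full batch. Under batch service, a packet at node $2$ then usually starts a three-way contention.

\begin{theorem}\label{thm:three}
For every $\eta>0$ there is $\theta\in(0,\eta)$ such that the following holds for all sufficiently small $\delta$. The three-node network with
\[
\lambda_0=1-\theta,\qquad\lambda_1=\theta^4\delta,\qquad\lambda_2=(1-\theta)\delta^2
\]
is stable at $M=1$, with $\overline W_1<\infty$. For every $M$ with $\theta^{-5}\delta^{-1}\le M\le\theta\delta^{-2}$, it is unstable, and its long-run throughput is almost surely at most $3/5+\eta$.
\end{theorem}
\begin{IEEEproof}
Take $\theta\le1/10$ small in terms of $\eta$, and then $\delta$ small in terms of $\theta$.

\emph{Classical Aloha.} Let $\Phi(Q_1,Q_2)=Q_1/\delta+Q_2/\delta^2$, except that $\Phi(0,1)=\theta^3/\delta^2$. We apply \eqref{eq:drift} in three cases.
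\begin{enumerate}[(a)]
\item At $(0,0)$, the drift is at most $\theta^4+\theta^3+O(\delta)\le2\theta^3$.
\item At $(0,1)$, arrivals contribute at most $3(\lambda_1+\lambda_2)/\delta^2\le3\theta^4/\delta+3$, while $R\ge r\theta^3/\delta$.
\item Elsewhere, arrivals contribute $\theta^4+1-\theta$. If $Q_2>0$, node $2$ wins with probability at least $r\delta^2$. Otherwise node $1$ wins with probability at least $r\delta$. Either way, $R\ge r$.
\end{enumerate}
In cases (b) and (c), the drift is at most $-\theta/2$. Hence $X=Q_0+4\Phi/\theta$ has drift at most $-1$ when a light packet is present. When only node $0$ is backlogged, its drift is at most $-\theta+8\theta^2+O(\delta)<0$. Stability follows from F1. The increments of $X$ are bounded, so F2 applied to $X^2$ gives $\overline W_1<\infty$.

\emph{Batch service.} Observe the network at free slots, just after their arrivals, and let
\[
\psi=\begin{cases}
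0,&Q_2=0,\\
1/2-\theta,&Q_2>0,\ Q_1=0,\\
1,&Q_2>0,\ Q_1>0.
\end{cases}
\]
Arrivals never decrease $\psi$. Consider a step that starts with $Q_0\ge M$, and let $q$ be the winning probability of each backlogged node. Let $S$ be the number of packets sent by node $0$, so that $E[S]=qM$, and let $I$ indicate a wasted slot.

If node $0$ wins, node $1$ receives a packet during the step with probability at least $1-e^{-1/\theta}\ge1-\theta$. Independently, node $2$ does so with probability at least $(1-\theta)\lambda_2M$, since $\lambda_2M\le\theta$. Put $a=(1-\theta)^{-3}\delta^{-2}$.
\begin{enumerate}[(a)]
\item If $Q_2=0$, then $E[\Delta\psi]\ge q(1-\theta)^2\lambda_2M=qM/a$.
\item If $Q_2>0$ and $Q_1=0$, then
\[
E[\Delta\psi]\ge q\big[(1-\theta)(\tfrac12+\theta)-(\tfrac12-\theta)\big]\ge q\theta\ge qM/a.
\]
\item If both light nodes are backlogged, then $q=r\delta^2$. Here $E[\Delta\psi]\ge-q(\frac32+\theta)$, $E[S]\le\theta$, and $E[I]\ge1-\theta$.
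\end{enumerate}
In every case, $E[S]\le bE[I]+aE[\Delta\psi]$ with a constant $b=\frac32+O(\theta)$. The length $\ell$ of the step is at least $S+I$. Thus
\begin{equation}
E[S]\le\beta E[\ell]+a'E[\Delta\psi], \label{eq:three}
\end{equation}
where $a'=a/(1+b)$ and $\beta=b/(1+b)=\frac35+O(\theta)$.

While $Q_0\ge M$, the process $Q_0+a'\psi$ therefore has bounded increments and drift at least $\lambda_0-\beta>0$. By Azuma's inequality, there is a level above which $Q_0$ has probability at least $1/2$ of never falling below $M$. From any state, that level is reached within a bounded number of steps with probability bounded away from zero, because node $0$ may stay silent while its packets arrive. Almost surely, then, $Q_0\ge M$ at all sufficiently late free slots, so the network is unstable. By \eqref{eq:three} and the strong law for martingales, its throughput is at most $\beta+\lambda_1+\lambda_2\le3/5+\eta$.
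\end{IEEEproof}

\subsection{Networks with Many Nodes}
With three nodes, stability returns once $M$ is large enough. To postpone this, we place one light node at each time scale $\delta^{-i}$. Let $\epsilon=10^{-7}$ and $c=1/50$, and set
\begin{equation}
\lambda_0=1-\epsilon,\quad\lambda_i=c_i\delta^i,\quad
c_i=\begin{cases}c\epsilon,&1\le i\le24,\\ c,&i\ge25.\end{cases} \label{eq:famX}
\end{equation}

A linear potential would charge each packet at node $i$ its worst-case service time, about $\delta^{-i}$. The total charge per slot would be $\sum_ic_i$, which is unbounded in $n$. However, a lone packet at a very light node is served quickly, and we can charge it much less.

\begin{lemma}\label{lem:X}
For all sufficiently small $\delta$ and every $n\le\infty$, the network \eqref{eq:famX} is stable at $M=1$.
\end{lemma}
\begin{IEEEproof}
List the node indices of the light packets, with multiplicity, as $K_1\ge K_2\ge\cdots$, and pad the list with zeros. With $g(k)=(2/\delta)^k$, define
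\[
U=g(K_1)4^{K_2-K_1},\qquad\Phi=U+\sum_{j\ge2:\,K_j\ge1}g(K_j).
\]
Since $g(k)4^{-k}$ increases with $k$, removing a packet never increases $\Phi$. At most $J=\min\{K_1,K_2+1\}$ light nodes are backlogged. Put $D=\delta^JU$. If $K_1=K_2$, then $D=2^{K_1}$. Otherwise $D=2^{K_1-2}(4\delta)^{-(K_1-K_2-1)}$. In both cases,
\begin{equation}
2^{K_1}\le4D. \label{eq:D}
\end{equation}

If $x$ is nonempty and $A=\emptyset$, node $K_1$ wins with probability at least $r\delta^J$. This lowers $\Phi$ by at least $U$ if $K_2\ge1$, and by $U-1\ge(1-2\delta)U$ if $K_2=0$. Hence $R\ge(1-O(\delta))D$.

We add the arrivals in two stages. First add those at nodes $k\le K_1$. They raise the sum in $\Phi$ by at most $c\sum_{k\le K_1}2^k\le8cD$ on average. They can raise $U$ only if $K_1>K_2$, and then on average by at most
\[
U\sum_{k>K_2}c\,\delta^k4^{k-K_2}\le5cD.
\]

Next add the remaining arrivals, at nodes $k_1>\dots>k_l>K_1$, and put $k_{l+1}=K_1$. Since $g(k_{j+1})\le g(k_j)4^{k_{j+1}-k_j}$, they raise $\Phi$ by at most
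\[
2\sum_{j=1}^lg(k_j)4^{k_{j+1}-k_j}.
\]
For every $u\ge0$,
\[
\sum_{k>u}\lambda_kg(k)4^{u-k}=4^u\sum_{k>u}c_k2^{-k}\le c2^u.
\]
By independence of the arrivals, the mean increase in this stage is at most
\begin{equation}
2\cdot4^{K_1}\sum_{k>K_1}c_k2^{-k}+2c\sum_{u>K_1}\lambda_u2^u. \label{eq:deep}
\end{equation}
The second term is $O(\delta)$, and the first is at most $8cD$ by \eqref{eq:D}.

For nonempty $x$ we have $D\ge1/2$, so the drift of $\Phi$ is at most $(21c-1+O(\delta))D\le-1/4$. For empty $x$, only \eqref{eq:deep} contributes, and it is at most
\[
2c(\epsilon+2^{-24})+O(\delta)\le0.08\epsilon+O(\delta).
\]
Thus $Q_0+8\Phi$ has drift at most $-1$ when a light packet is present, and at most $-0.36\epsilon+O(\delta)$ when only node $0$ is backlogged. F1 completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:range}
For all sufficiently small $\delta$ and every $n\le\infty$, the network \eqref{eq:famX} is stable at $M=1$ and unstable whenever
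\[
\delta^{-26}\le M\le\delta^{1-n}.
\]
For $n=\infty$, this range includes $M=\infty$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:X} gives the first claim. For the second, consider a batch of node $0$ with $\delta^{-26}\le B\le\delta^{1-n}$. Let $N$ be the least integer with $\delta^{-N}\ge B$, so that $26\le N<n$. Lemma~\ref{lem:vac} applies for small $\delta$.

In \eqref{eq:F}, the factor of node $N$ is at least $\delta^NB/100$, and that of node $N-1$ is at least $1/100$. For $1\le i\le N-2$ we have $\lambda_iB\ge c\epsilon\delta^{-(N-1-i)}$, so the remaining factors have product at least $1/2$ for small $\delta$. By \eqref{eq:vac}, given any history up to the win,
\begin{equation}
E[V]\ge\frac{\delta^{-N}}{50}\cdot\frac{\delta^NB}{4\cdot10^4}=5\epsilon B. \label{eq:EV}
\end{equation}

Suppose that the network is stable. Start at a win of node $0$ with $Z_1\ge\delta^{-26}$ packets, which is reachable from the empty state. Let $Z_j,B_j,V_j$ refer to its $j$-th win, and let $\tau$ be the first index with $Z_\tau<\delta^{-26}$. The time until that win has finite mean, because every visit to the empty state is followed by a win with $Z=1$ with a fixed positive probability. For $j<\tau$, \eqref{eq:EV} applies to $B_j$. Wald's identity gives
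\begin{align*}
E[Z_\tau]-Z_1&=\lambda_0E\sum_{j<\tau}(B_j+V_j)-E\sum_{j<\tau}B_j\\
&\ge\big[(1-\epsilon)(1+5\epsilon)-1\big]E\sum_{j<\tau}B_j\ge0.
\end{align*}
This contradicts $Z_\tau<Z_1$.
\end{IEEEproof}

For finite $n$, Theorem~\ref{thm:upper} shows that no choice of rates that is stable at $M=1$ can raise the upper end of this range by more than the factor $2/\delta$.

\section{Delay Performance}
Lemma~\ref{lem:X} gives no uniform bound on the mean delay at $M=1$. To obtain one, we make long contentions rarer by arranging the light nodes in groups of nine:
\begin{equation}
\lambda_0=1-2\delta,\qquad\lambda_i=\frac{\delta^{9\lceil i/9\rceil}}{50}\quad(1\le i<n). \label{eq:famY}
\end{equation}
We call $\lceil i/9\rceil$ the \emph{depth} of node $i$ and of its packets. For small $\delta$, these rates satisfy the hypotheses of Lemma~\ref{lem:vac}, and $\Pr\{A\ne\emptyset\}=O(\delta^9)$.

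\subsection{Classical Slotted Aloha}
\begin{lemma}\label{lem:Y}
There is an absolute constant $C$ such that, for all sufficiently small $\delta$ and every $n\le\infty$, the network \eqref{eq:famY} has $\overline W_1\le C$.
\end{lemma}
\begin{IEEEproof}
List the depths of the light packets as $K_1\ge K_2\ge\cdots$, padded with zeros. Put $y=2\delta^{-3}$. For $m\in\{1,2\}$, define
\[
U_m=y^{m(K_1+K_2+K_3)},\quad\Phi_m=U_m+\sum_{j\ge4:\,K_j\ge1}y^{3mK_j}.
\]
Let $\sigma=\delta^{9K_3}$ if $K_1=K_3$, and $\sigma=\delta^{9K_3+2}$ otherwise. Put $D_m=\sigma U_m$. Since $\delta^2y\ge1$ and $\delta^9y^{3m}\ge8$,
\begin{equation}
D_m\ge(\delta^9y^{3m})^{K_3}\ge1. \label{eq:Dm}
\end{equation}

\emph{Service.} Suppose that $x$ is nonempty and $A=\emptyset$. At most $9K_3$ light nodes are backlogged if $K_1=K_3$, and at most $9K_3+2$ otherwise. A packet of depth $K_1$ therefore leaves with probability at least $r\sigma$. Its departure lowers $\Phi_m$ by at least $(1-\delta)U_m$: if $K_4=K_1$, the sum loses a term equal to $U_m$, and otherwise $U_m$ shrinks by a factor of at least $y$.

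\emph{Arrivals of depth $k\le K_3$.} Each adds $y^{3mk}$ to $\Phi_m$. By \eqref{eq:Dm}, their total has mean at most
\[
\frac9{50}\sum_{k=1}^{K_3}(\delta^9y^{3m})^k\le\frac{D_m}4.
\]
For $m=1$, the variance of this total is at most $D_2/4$. So is its squared mean, by the Cauchy--Schwarz inequality.

\emph{Deeper arrivals.} Let $A'$ be the multiset of their depths, and suppose that it is nonempty. These arrivals multiply $U_m$ by at most $\prod_{k\in A'}y^{m(k-K_3)}$. They add at most $|A'|$ terms to the sum, each at most the new value of $U_m$. Hence they raise $\Phi_m$ by at most $U_m\prod_{k\in A'}2y^{m(k-K_3)}$. By independence and $\delta^9y^2=4\delta^3$,
\begin{multline*}
E\Big[\mathbf 1\{A'\ne\emptyset\}\prod_{k\in A'}4y^{2(k-K_3)}\Big]\\
\le\exp\Big(\sum_{k>K_3}\delta^{9k}y^{2(k-K_3)}\Big)-1=O(\delta^{9K_3+3}).
\end{multline*}
Their mean contribution is thus $O(\delta D_m)$, and for $m=1$ its second moment is $O(\delta D_2)$. For empty $x$, both are $O(\delta^3)$.

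\emph{Combining the estimates.} For nonempty $x$, count the decrease $(1-\delta)U_m$ only on a part of the service event that has probability exactly $r\sigma\Pr\{A=\emptyset\}$, randomizing if necessary. The change of $\Phi_m$ is then at most a variable $\Delta_m$ with
\begin{align*}
E[\Delta_m]&\le-D_m/2,&E[\Delta_1^2]&=O(D_2)&&(x\ne\emptyset),\\
E[\Delta_m]&=O(\delta^3),&E[\Delta_1^2]&=O(\delta^3)&&(x=\emptyset).
\end{align*}
Let $X=Q_0+4\Phi_1$, which is at least the total backlog. Its next value lies between $0$ and $X+\Delta$, where $\Delta=\Delta Q_0+4\Delta_1$.

If $x$ is nonempty, then $E[\Delta]\le-1$ and $E[\Delta^2]=O(D_2)$. If $x$ is empty, $Q_0$ changes with probability $O(\delta)$, so $E[\Delta^2]=O(\delta)$. In that case $E[\Delta]\le-\delta+O(\delta^3)\le-\delta/2$ when $Q_0\ge1$, while $X=4$ and $E[\Delta]=O(\delta)$ when $Q_0=0$.

F1 applied to $X$ gives stability. For a large enough absolute constant $C_1$, the drift of $X^2+C_1\Phi_2$ is everywhere at most $-\delta X+O(\delta)$. By F2, the stationary mean of $X$ is $O(1)$. Since $\hat\lambda\ge1/2$, the lemma follows.
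\end{IEEEproof}

\subsection{Slotted Aloha with Batch Service}
From one win to the next, a large backlog at node $0$ typically shrinks by a fraction of at most about $2\delta$. Halving it therefore takes at least of order $1/\delta$ batches. At the scale $\delta^{-9k}$, each of these batches has a constant probability of causing a vacation that restores the backlog. Moving down from this scale is thus exponentially unlikely in $1/\delta$, whereas moving up to the next one is only polynomially unlikely. The next lemma makes this precise. Put $L_0=1$ and $L_k=h_{9k}/4$ for $k\ge1$, so that
\[
\delta^{-9k}/200\le L_k\le\delta^{-9k}/160\qquad(k\ge1).
\]

\begin{lemma}\label{lem:trap}
Let $\delta$ be below a suitable absolute constant, and let $K\ge1$ satisfy $9K<n$ and $L_K\le M$. If the network \eqref{eq:famY} is stable, then the stationary backlog $Z$ of node $0$ at its wins satisfies $\Pr\{Z\ge L_K\}\ge1/2$.
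\end{lemma}
\begin{IEEEproof}
Node $0$ wins at a positive rate in a stable network, so the states at its wins have a stationary law. Under this law, $Z$ and $Z'$ have the same distribution.

Fix $1\le k\le K$. If $Z\ge L_j$ for some $j\le K$, then $B\ge L_j$, and every node $i$ of depth $u$ has $\lambda_iB\ge10^{-4}\delta^{9(u-j)}$. Apply \eqref{eq:kick} with $N=9k$. For an absolute constant $p\in(0,1)$, and given any history up to the win,
\begin{align}
\Pr\{Z'\ge2L_k\}&\ge p&&\text{if }Z\ge L_k, \label{eq:stay}\\
\Pr\{Z'\ge2L_k\}&\ge p\delta^{81}&&\text{if }Z\ge L_{k-1}. \label{eq:up}
\end{align}
Also, $Z-Z'$ is at most the number of slots without an arrival at node $0$ among the $B$ slots after the win. This number is binomial with mean $2\delta B$. By Chernoff's bound,
\begin{equation}
\Pr\{Z'<(1-4\delta)Z\}\le e^{-\delta L_k/2}\quad\text{if }Z\ge L_k. \label{eq:down}
\end{equation}

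Define $\alpha$ by $(1-4\delta)^{-\alpha}=1+p$, so that $\alpha$ is of order $1/\delta$, and let
\[
\varphi_k(z)=\Big(\min\{1,(z/L_k)^{-\alpha}\}-2^{-\alpha}\Big)^+.
\]
This function takes its maximum, which exceeds $1/2$, for $z\le L_k$. It vanishes for $z\ge2L_k$. Define the \emph{level} of $Z$ as the largest $j\le K$ with $Z\ge L_j$. The conditional mean of $\varphi_k(Z')-\varphi_k(Z)$ is bounded as follows.
\begin{enumerate}[(a)]
\item Below level $k-1$, it is at most $0$.
\item At level $k-1$, it is at most $-p\delta^{81}/2$, by \eqref{eq:up}.
\item At level $k$, it is at most $2^{-\alpha}+e^{-\delta L_k/2}$. Indeed, $\varphi_k(Z')=0$ on the event in \eqref{eq:stay}. Outside the event in \eqref{eq:down}, $\varphi_k(Z')\le(1+p)(\varphi_k(Z)+2^{-\alpha})$. Finally, $(1-p)(1+p)\le1$.
\item Above level $k$, it is at most $e^{-\delta L_k/2}$, by \eqref{eq:down} and $(1-4\delta)L_{k+1}\ge2L_k$.
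\end{enumerate}
Let $P_j$ be the stationary probability of level $j$. Since $E[\varphi_k(Z')]=E[\varphi_k(Z)]$,
\[
\tfrac12p\delta^{81}P_{k-1}\le2^{-\alpha}P_k+e^{-\delta L_k/2}.
\]
Summing over $k=1,\dots,K$ yields
\[
1-P_K\le\frac2{p\delta^{81}}\Big(2^{-\alpha}+\sum_{k\ge1}e^{-\delta L_k/2}\Big).
\]
The right side does not depend on $K$, $M$, or $n$, and it tends to $0$ with $\delta$.
\end{IEEEproof}

\begin{theorem}\label{thm:delay}
There are absolute constants $C$ and $\delta_0>0$ such that, for $\delta\le\delta_0$ and all $n,M\le\infty$, the network \eqref{eq:famY} satisfies
\begin{equation}
\overline W_1\le C,\qquad\overline W_M\ge\frac{\delta^{10}}{1600}\min\{M,\delta^{-n}\}. \label{eq:main}
\end{equation}
For $n=M=\infty$, the network is unstable.
\end{theorem}
\begin{IEEEproof}
The first bound is Lemma~\ref{lem:Y}. If $n=M=\infty$ and the network were stable, Lemma~\ref{lem:trap} would give $\Pr\{Z\ge L_K\}\ge1/2$ for every $K$, which is impossible.

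In the remaining cases, we may assume stability. Let $K\ge0$ be the largest integer with $9K<n$ and $L_K\le M$. Then
\[
\min\{M,\delta^{-n}\}\le\delta^{-9(K+1)}.
\]
If $K=0$, the claim follows from \eqref{eq:trivial}. If $K\ge1$, Lemma~\ref{lem:trap} gives $E[B]\ge L_K/2$. The $j$-th packet of a batch waits at least $j-1$ slots. The mean waiting time at node $0$ is therefore at least
\[
\frac{E[B(B-1)]}{2E[B]}\ge\frac{E[B]-1}2.
\]
Hence $\overline W_M\ge\lambda_0(E[B]-1)/2\ge L_K/8\ge\delta^{-9K}/1600$, which implies \eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}
Fix $r<1$ sufficiently close to $1$. Over all $n$-node networks that are stable at $M=1$, the supremum of $\overline W_\infty/\overline W_1$ is $\Theta((1-r)^{-n})$ as $n\to\infty$, with constants that depend only on $r$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:delay} gives the lower bound $\delta^{10-n}/(1600C)$. Theorem~\ref{thm:upper} and \eqref{eq:trivial} give the upper bound $3\delta^{-n-1}$.
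\end{IEEEproof}

\section{Conclusion}
Batch service reduces the number of contentions, but it also makes the waiting nodes contend together. With unequal arrival rates and $r$ close to $1$, the second effect can dominate. It can remove about two fifths of the throughput of a three-node network, make an exponentially long range of batch sizes unstable, and turn a constant mean delay into one that is exponential in $n$. For fixed $r$ near $1$, the last two effects match general upper bounds up to constant factors. We have not determined the smallest $r$ at which such reversals occur, or whether the throughput loss can exceed two fifths.

\end{document}
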